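# Optimal runtime on LeadingOnes under additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LeadingOnes in dimension $N$, with unknown optimum and unknown bit order, when evaluations carry unbiased additive noise of variance at most $\sigma^2$. Without noise, the optimal runtime of unrestricted black-box algorithms is known to be $\Theta(N\ln\ln N)$. The resampling method of Akimoto, Astete-Morales and Teytaud multiplies this by a factor of order at least $\sigma^2\ln N$.

We show that the cost of the noise is only additive: $O(N\ln\ln N+\sigma^2N)$ evaluations suffice to output the optimum with any fixed confidence, even for heavy-tailed noise. A matching lower bound holds for Gaussian noise and every $\sigma$. It also holds for the first hitting time if $\sigma^2\le2^{\alpha N}$ for a fixed $\alpha<1$.

We also determine the cost of recovering the bit order together with the optimum. For this criterion a term $\sigma^2N\ln N$ is unavoidable, and for some small variances heavy tails are strictly harder than Gaussian noise.

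## 1 Introduction

### 1.1 State of the Art

Akimoto, Astete-Morales and Teytaud [2] adapt any optimizer for integer-valued functions to additive noise by averaging repeated evaluations and rounding. For $\sigma\ge1$ and fixed confidence, a runtime $r$ becomes $O(\sigma^2r\ln r)$ under Gaussian noise and $O(\sigma^2r^2)$ under noise of finite variance. For LeadingOnes and constant $\sigma$, the quadratic runtime of the (1+1)-EA [8] gives $O(N^2\ln N)$ and $O(N^4)$. Their only lower bound is the noise-free complexity. They ask how much of the overhead is necessary, and whether this depends on the success criterion. We answer both questions for LeadingOnes.

Two known results already improve these figures. First, a median of means gives $O(\sigma^2r\ln r)$ under finite variance too; see [12], and [6] for medians in evolutionary computation. Second, there are faster noise-free algorithms. Binary search needs $O(N\ln N)$ evaluations [5], and learning the bit order in blocks needs $O(N\ln N/\ln\ln N)$ [7]. Afshani et al. [1] proved that $\Theta(N\ln\ln N)$ is optimal. Combining these results gives $O(\sigma^2N\ln N\ln\ln N)$ for $\sigma\ge1$. We are not aware of a better published bound.

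Noisy LeadingOnes has also been analysed for particular evolutionary algorithms, under noise on the fitness or on the search point [3, 4, 10, 14]. Those runtime guarantees are at least quadratic. For noisy decision trees, Feige et al. [9] showed that the logarithmic cost of repetition can be avoided for some problems, such as searching, but not for others, such as parity.

### 1.2 Framework

#### 1.2.1 Formalization of the problem and the noise

An instance consists of a string $z\in\{0,1\}^N$ and a permutation $\pi$ of $\{1,\dots,N\}$. Its fitness function is
$$f(x)=\max\{j\in\{0,\dots,N\}: x_{\pi(i)}=z_{\pi(i)}\text{ for all }i\le j\}.$$
The position $\pi(j)$ has *rank* $j$. We write $\Pi(a,b]$ for the set of positions with rank in $(a,b]$, and $x\oplus U$ for $x$ with the positions in $U$ flipped.

An evaluation of $x$ returns $f(x)+\xi$. We distinguish two cases.

- **Gaussian case.** The noise terms are independent with law $\mathcal N(0,\sigma^2)$.
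- **Heavy tail case.** We assume only $E[\xi\mid\text{past}]=0$ and $E[\xi^2\mid\text{past}]\le\sigma^2$. The past includes the current search point and all random choices made so far.

The second case contains the first, and it contains the finite-variance model of [2]. All our lower bounds use i.i.d. noise of known law.

#### 1.2.2 Formalization of the criteria

Algorithms are randomized and unrestricted. Except in Section 3.1, they know $\sigma$.

**Definition 1.1.** Fix $\delta\in(0,1)$. The *hitting time*, the *finding time* and the *identification time* are the smallest budgets of evaluations with which some algorithm can, respectively, evaluate $z$, output $z$, and output $(z,\pi)$. Success is required with probability at least $1-\delta$, for every instance and every noise of the case considered.

The hitting time exceeds the finding time by at most one. Throughout, $N$ is sufficiently large. The threshold on $N$ and the implied constants may depend on $\delta$, and on $\alpha$ where it appears, but never on $\sigma$.

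### 1.3 Outline of the paper

Section 2 proves the upper bound $O(N\ln\ln N+\sigma^2N)$. Section 3 obtains the same expected hitting time without knowledge of $\sigma$, and gives upper bounds for identification. Section 4 proves the matching lower bounds and collects the results in Table 1. Section 5 concludes.

## 2 Analysis in the pre-known variance case

**Theorem 2.1.** *In the heavy tail case, for every $\sigma\ge0$, the finding time is $O(N\ln\ln N+\sigma^2N)$.*

From [1] we take the idea of shrinking candidate sets in batches of doubly exponentially growing size. Their algorithm keeps one candidate set per rank and ends up knowing $\pi$, which Theorem 4.3 shows to be too expensive under noise.

We keep one set per block of $b$ consecutive ranks, and we do not try to order the positions inside a large block. Fitness values are then needed only to precision $b/2$. Each of the $O(\ln\ln N)$ scales costs $O(1+\sigma^2/\sqrt b)$ per rank, and the terms containing $\sigma$ form a convergent series. Errors are removed by checking and retrying at each scale, a principle familiar from interactive coding [13].

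In this section the instance is fixed. All bounds for a subroutine hold conditionally on the past at the time it is called.

### 2.1 Exact and coarse evaluations

We use the standard median-of-means bound.

**Lemma 2.2.** *Let $m$ be odd. The median of $m$ averages, each of $s$ fresh evaluations of $x$, differs from $f(x)$ by $a$ or more with probability at most $(4\sigma^2/(sa^2))^{m/2}$.*

*Proof.* Put $q=\sigma^2/(sa^2)$. We may assume $q\le1$. The noise terms are conditionally orthogonal, so by Chebyshev's inequality each average misses by $a$ or more with conditional probability at most $q$. If the median misses, at least $m/2$ averages miss. A union bound over subsets gives $2^mq^{m/2}$. ∎

Two choices of parameters are needed.

- An **exact evaluation with risk $\eta$** takes $a=1/2$, $s=\lfloor64\sigma^2\rfloor+1$ and the least odd $m\ge\log_2(1/\eta)$, and rounds the median. It returns $f(x)$ except with probability $\eta$. Its cost is $O((1+\sigma^2)\ln(2/\eta))$.
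- A **coarse evaluation at scale $b$** takes $a=b/2$, $s=\lfloor16\sigma^2/b\rfloor+1$ and $m=51$. It is *accurate*, meaning that its error is below $b/2$, except with probability $b^{-25}$. Its cost is $O(1+\sigma^2/b)$.

### 2.2 Advancing one rank at a time

A *state* is a triple $(x,F,\ell)$ consisting of a string, a set of frozen positions and an integer. It is *valid* if $f(x)\ge\ell$ and $\Pi(0,\ell]\subseteq F$. Validity can be tested with two fitness values:
$$(x,F,\ell)\text{ is valid}\iff f(x)\ge\ell\ \text{ and }\ f(x\oplus F^c)\ge\ell. \tag{1}$$
A state is *$h$-clear* if it is valid, $\ell+h\le N$, and $F\cap\Pi(\ell,\ell+h]=\emptyset$.

**Definition 2.3.** An *$(h,\eta)$-procedure* receives a state $(x,F,\ell)$ with $\ell+h\le N$. It either gives up or returns a state $(x',F\cup S,\ell+h)$ with $S\subseteq F^c$. It has two properties.

- **(P1)** If the input is $h$-clear, a valid state is returned with probability at least $1-\eta$.
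- **(P2)** For every input, valid or not, and every position $u$ of rank above $\ell+h$, the probability of returning a state with $u\in S$ is at most $\eta$.

We call $h$ the length and $\eta$ the risk. In a *chain* of calls, each call receives the state returned by the previous one. The chain gives up if any call does.

**Lemma 2.4.** *Start from an $H$-clear state and run a chain of $n$ calls, of total length at most $H$ and each of risk at most $\eta$. With probability at least $1-nH\eta$, the following holds for every call. If it starts at $\ell'$ and has length $h$, then its input is $h$-clear, it returns a valid state, and its set $S$ contains $\Pi(\ell',\ell'+h]$.*

*Proof.* Let the chain start at $\ell$, and suppose a call receives an $(\ell+H-\ell')$-clear state. Apply (P1), and apply (P2) to the at most $H-1$ positions of $\Pi(\ell'+h,\ell+H]$. Except with probability $H\eta$, the output is $(\ell+H-\ell'-h)$-clear. In that event the positions of $\Pi(\ell',\ell'+h]$ are frozen after the call and were not frozen before, so they lie in $S$. Induction and a union bound finish the proof. ∎

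The next procedure is a noisy version of the binary search of [5].

**Lemma 2.5 (Slow procedure).** *For $h\ge1$ and $0<\eta<1$, there is an $(h,\eta)$-procedure that always uses $O(h(1+\sigma^2)\ln^2(2h/\eta))$ evaluations.*

*Proof.* First let $h=1$. Put $r=\lceil\log_2(2/\eta)\rceil$ and use exact evaluations with risk $\eta/(2r+4)$.

Evaluate $x$ and $x\oplus F^c$. Give up unless one value equals $\ell$ and the other exceeds $\ell$. Otherwise let $x'$ be the string with the larger value, and set $S=F^c$. Then repeat the following $r$ times. Draw a uniformly random set $Z$ of positions and evaluate $x'\oplus(S\cap Z)$. Replace $S$ by $S\cap Z$ if the value is $\ell$, and by $S\setminus Z$ otherwise.

All values are correct except with probability $\eta/2$. Suppose they are. By (1), the first test is passed exactly when the input is 1-clear. In that case $f(x')>\ell$, and each later value equals $\ell$ exactly when $\pi(\ell+1)\in Z$. So $\pi(\ell+1)$ stays in $S$, which gives (P1). Another position stays only if it falls on the same side as $\pi(\ell+1)$ of all $r$ random sets. This has probability $2^{-r}\le\eta/2$, which gives (P2).

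For general $h$, chain $h$ such calls with risk $\eta/h^2$. Lemma 2.4 gives (P1), and a union bound gives (P2). ∎

### 2.3 Advancing by blocks

Put $k_0=256$ and $k_i=k_{i-1}^2$. Let $A_0$ be the slow procedure of length $k_0$ and risk $k_0^{-10}$. For $i\ge1$ write
$$b=k_{i-1},\qquad k=k_i=b^2,\qquad \eta=b^{-22}.$$
On input $(x,F,\ell)$, the procedure $A_i$ makes up to four *attempts*, each starting from that input. It returns the result of the first accepted attempt, and gives up if there is none. An attempt has three steps.

**Step 1: collect.** Run a chain of $b-1$ calls of $A_{i-1}$, followed by one slow call of length $b$ and risk $\eta$. Reject if the chain gives up. Otherwise it yields a final string $x'$ and disjoint sets $S_1,\dots,S_b\subseteq F^c$.

**Step 2: prune.** For $1\le t\le b-1$ let
$$J_t=\big[\ell+(t-\tfrac32)b,\ \ell+(t+\tfrac12)b\big).$$
Intervals with indices of the same parity are disjoint. Perform 44 rounds. In each round, give every position a fresh, independent, uniform colour in $\{1,\dots,k\}$. For each colour $c$ and each parity, let $I$ be the set of indices in $\{1,\dots,b-1\}$ of that parity, and run this loop while $I\neq\emptyset$:

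1. Obtain $y$ from $x'$ by flipping the positions of colour $c$ in $\bigcup_{t\in I}S_t$.
2. Evaluate $y$ coarsely at scale $b$.
3. If the result lies in $J_t$ for some $t\in I$, *mark* the pair $(t,c)$ and remove $t$ from $I$. Otherwise leave the loop.

At the end of the round, each $S_t$ with $t<b$ keeps only its positions whose colour $c$ has $(t,c)$ marked in this round. If a round is about to exceed $3k$ coarse evaluations, reject the attempt.

**Step 3: check.** Let $S=S_1\cup\dots\cup S_b$. Test the state $(x',F\cup S,\ell+k)$ by (1), using two exact evaluations with risk $\eta$. Accept it if it passes.

Step 2 makes at most $132k\le b^3$ coarse evaluations. Hence all of them are accurate except with probability $b^3b^{-25}=\eta$.

**Lemma 2.6.** *For every $i\ge0$, $A_i$ is a $(k_i,k_i^{-10})$-procedure. For $i\ge1$, an attempt on a $k$-clear input is rejected with probability at most $b^{-6}$.*

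*Proof.* The case $i=0$ holds by definition. Let $i\ge1$, assume the claim for $i-1$, and put $B_t=\Pi(\ell+(t-1)b,\ell+tb]$.

*Rejection.* Let the input be $k$-clear. By Lemma 2.4, except with probability $b\cdot k\cdot b^{-10}=b^{-7}$, Step 1 ends with
$$f(x')\ge\ell+k\quad\text{and}\quad B_t\subseteq S_t\ \text{ for all }t. \tag{2}$$
The sets $F,S_1,\dots,S_b$ are disjoint, so (2) implies $S_t\cap\Pi(0,\ell+k]=B_t$.

Assume (2), and assume all coarse evaluations are accurate. In an iteration of the loop there are two possibilities.

- Some $B_t$ with $t\in I$ contains a position of colour $c$. For the least such $t$ we have $\ell+(t-1)b\le f(y)<\ell+tb$. The result lies in $J_t$, and $(t,c)$ is marked.
- No such $t$ exists. Then $f(y)\ge\ell+k$, the result lies above every $J_t$, and the loop ends.

So for $t<b$, the pair $(t,c)$ is marked exactly when $B_t$ contains a position of colour $c$. In particular (2) is preserved. A round has at most $k$ marks and $2k$ loops, so it needs at most $3k$ coarse evaluations. Step 3 therefore receives a valid state, and rejects it with probability at most $2\eta$. The total probability of rejection is at most $b^{-7}+3\eta\le b^{-6}$.

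*Property (P1).* On a $k$-clear input, all four attempts are rejected with probability at most $b^{-24}$. An invalid state is accepted with probability at most $8\eta$. The sum is at most $b^{-20}=k^{-10}$.

*Property (P2).* Now take any input and a position $u$ of rank above $\ell+k$. We no longer assume (2). In one attempt, exclude three events:

- the slow call puts $u$ in $S_b$, which has probability at most $\eta$;
- some coarse evaluation in Step 2 is inaccurate, which has probability at most $\eta$;
- an evaluation in Step 3 is wrong, which has probability at most $2\eta$.

Outside these events, acceptance with $u\in S$ requires that Step 1 ended with $f(x')\ge\ell+k$ and with $u\in S_t$ for some $t<b$. It also requires that $u$ survives all 44 rounds.

Suppose $(t,c)$ is marked after an accurate evaluation of $y$. Then
$$\ell+(t-2)b<f(y)<\ell+(t+1)b\le\ell+k\le f(x').$$
Thus $y$ and $x'$ differ at the position of rank $f(y)+1$, so that position has colour $c$. It belongs to
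$$W=\Pi(\ell+(t-2)b,\ \ell+(t+1)b].$$
The set $W$ is determined before Step 2, has at most $3b$ elements, and does not contain $u$. To survive, $u$ must share its colour with an element of $W$ in every round. This has probability at most $(3b/k)^{44}\le b^{-22}=\eta$.

Each attempt thus contributes at most $5\eta$, and $20\eta\le k^{-10}$. ∎

### 2.4 Runtime analysis

Let $k_iw_i$ be the worst-case cost of $A_i$ over all inputs. Let $k_ie_i$ be the supremum of its expected cost on $k_i$-clear inputs.

**Lemma 2.7.** *We have $w_i=O(5^i(1+\sigma^2))$ and $e_i=O(i+1+\sigma^2)$.*

*Proof.* Both $w_0$ and $e_0$ are $O(1+\sigma^2)$. Apart from its calls of $A_{i-1}$, an attempt costs
$$O\big(b(1+\sigma^2)\ln^2b+k(1+\sigma^2/b)\big)\le kd_i,\qquad d_i=O(1+\sigma^2/\sqrt b).$$
Hence $w_i\le4(w_{i-1}+d_i)$, which gives the first bound.

Now let the input be $k$-clear. By Lemma 2.4, the first attempt calls $A_{i-1}$ on an input that is not $b$-clear with probability at most $b^{-7}$. By Lemma 2.6, a second attempt is made with probability at most $b^{-6}$. Charging worst-case costs in these events gives
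$$e_i\le e_{i-1}+d_i+k_{i-1}^{-6}(w_{i-1}+w_i).$$
The series $\sum k_i^{-1/2}$ and $\sum5^ik_i^{-6}$ converge, so summing over $i$ gives the second bound. ∎

*Proof of Theorem 2.1.* Let $L$ be the largest index with $k_L\le\sqrt N$, and put $k=k_L$. Then $k>N^{1/4}$, $L=O(\ln\ln N)$ and $5^L=O(\ln^3N)$.

Start from the $N$-clear state $(0^N,\emptyset,0)$. Chain $\lfloor N/k\rfloor$ calls of $A_L$ and, if any ranks remain, one slow call of risk $k^{-10}$ for them. The conclusion of Lemma 2.4 fails with probability at most
$$(2N/k)\cdot N\cdot k^{-10}\le2N^{-3/4}.$$
When it holds, the final string has fitness $N$ and so equals $z$. By Lemmas 2.5 and 2.7, the expected cost is at most
$$Ne_L+2N^{-3/4}\cdot Nw_L+O\big(\sqrt N(1+\sigma^2)\ln^2N\big)=O(N\ln\ln N+\sigma^2N).$$
Stop the algorithm at $2/\delta$ times this bound. By Markov's inequality, it then fails with probability at most $\delta/2+2N^{-3/4}\le\delta$. ∎

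## 3 Extension: unknown variance and identification

### 3.1 Anytime case

**Theorem 3.1.** *In the heavy tail case, an algorithm that does not know $\sigma$ can evaluate the optimum within an expected number $O(N\ln\ln N+\sigma^2N)$ of evaluations.*

*Proof.* In stage $j=0,1,\dots$, run the algorithm of Theorem 2.1 with $\delta=1/4$ and with $v_j=2^j\ln\ln N$ in place of $\sigma^2$. Then evaluate its output. The stage costs $O(Nv_j)$ whatever the true noise is.

Let $j_0$ be the first index with $v_{j_0}\ge\sigma^2$. Stage $j_0+i$ begins without a previous hit with probability at most $4^{-i}$. The expected cost is therefore $O(Nv_{j_0})$, and $v_{j_0}\le\ln\ln N+2\sigma^2$. ∎

### 3.2 Recovering the bit order

Once $z$ is known, the order can be read from the identity
$$f(z\oplus\{u\})=\pi^{-1}(u)-1. \tag{3}$$
Without noise, identification thus costs at most $N$ more evaluations than optimization. With noise, this last step can dominate.

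**Theorem 3.2.** *Let $\sigma>0$. The identification time is $O(N\ln\ln N+\sigma^2N\ln N)$ in the Gaussian case. In the heavy tail case it is*
$$O\Big(N\ln\ln N+\frac{N\ln N}{\ln(1+\sigma^{-2})}\Big).$$

*Proof.* Find $z$ with risk $\delta/2$, then determine each of the $N$ values (3) with risk $\delta/(2N)$.

In the Gaussian case, an average of $s$ evaluations misses by $1/2$ or more with probability at most $2e^{-s/(8\sigma^2)}$. So $s=O(1+\sigma^2\ln N)$ suffices.

In the heavy tail case with $\sigma\ge1/16$, an exact evaluation costs $O(\sigma^2\ln N)$, and $\sigma^2\le1/\ln(1+\sigma^{-2})$. For $\sigma<1/16$, apply Lemma 2.2 with $s=1$ and $a=1/2$. The risk is at most $(4\sigma)^m\le\sigma^{m/2}$, so $m=O(1+\ln N/\ln(1/\sigma))$ suffices. In this range $\ln(1+\sigma^{-2})\le3\ln(1/\sigma)$. ∎

## 4 Discussion

We now prove tightness. The term $N\ln\ln N$ comes from the following theorem of Afshani et al. [1]: *every randomized algorithm that always identifies $(z,\pi)$ from noise-free values uses $\Omega(N\ln\ln N)$ evaluations in expectation on some instance.*

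**Lemma 4.1.** *In both noise cases and for every $\sigma\ge0$, the three times of Definition 1.1 are $\Omega(N\ln\ln N)$.*

*Proof.* As observed in [2], an algorithm for noisy values can be run on exact values by adding artificial Gaussian noise. Take an algorithm with budget $T$ for any of the three criteria. Run it in this way, evaluate its output string if there is one, and restart until the value $N$ is seen. Then use (3). This always identifies the instance, with expected cost at most $(T+1)/(1-\delta)+N$. ∎

The other terms follow by changes of measure, as in bandit lower bounds [11]. We use the chain rule for the Kullback–Leibler divergence. For two adaptive experiments stopped at a bounded stopping time, it equals the expected sum, under the first experiment, of the divergences of the individual observations.

### 4.1 Tightness for optimization

**Theorem 4.2.** *In the Gaussian case, the finding time is $\Omega(N\ln\ln N+\sigma^2N)$ for every $\sigma\ge0$. For each fixed $\alpha\in(0,1)$, the same bound holds for the hitting time whenever $\sigma^2\le2^{\alpha N}$.*

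Fitness values range up to $N$, so one evaluation can carry far more than $1/\sigma^2$ units of information. We therefore measure progress locally, by the number of evaluations above each fitness level.

*Proof.* Put $\varepsilon=(1-\delta)/8$, $d=\lceil\log_2(2/\varepsilon)\rceil$ and $m=\lfloor\varepsilon^2\sigma^2/2\rfloor$. By Lemma 4.1, we may assume $m\ge1$, and it remains to prove a bound $\Omega(mN)$. Let $\pi$ be the identity and let $z$ be uniform. Fix an algorithm with a finite budget, and let $P$ be the joint law of $z$ and its run.

*One level.* Call an evaluation *$j$-high* if its true fitness is at least $j$. Call it *$j$-early* if it is among the first $2m$ evaluations that are $j$-high.

Let $Q_j$ be the law obtained when the algorithm receives $\min(f(x),j)+\xi$ instead of $f(x)+\xi$. Under $Q_j$, the bits $z_{j+1},\dots,z_N$ are uniform and independent of the first $j$ bits and the run. Given those first bits and the run, every $j$-high point $x$ therefore satisfies
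$$Q_j(f(x)\ge j+i)\le2^{-i},\qquad E_{Q_j}(f(x)-j)^2\le\sum_{i\ge1}(2i-1)2^{-i}=3. \tag{4}$$

Stop both experiments at the $2m$-th $j$-high evaluation, or at the end of the run if there is none. Only $j$-high evaluations contribute to the divergence, so for the stopped experiments
$$\mathrm{KL}(Q_j\|P)\le2m\cdot\frac{3}{2\sigma^2}\le\frac32\varepsilon^2.$$
By Pinsker's inequality, their total variation distance is at most $\varepsilon$.

Let $E_j$ be the event that at least $m$ of the $j$-early evaluations are $(j+d)$-high. Let $H_j$ be the event that some $j$-early evaluation is at $z$. Both are determined by $z$ and the stopped run. From (4) and Markov's inequality,
$$P(E_j)\le2^{1-d}+\varepsilon\le2\varepsilon,\qquad P(H_j)\le2m2^{j-N}+\varepsilon. \tag{5}$$

*Adding the levels.* Let $\tau_j$ be the time of the $m$-th $j$-high evaluation, or $\infty$ if there is none. It is nondecreasing in $j$. If $\tau_{j+d}<\infty$ and $E_j$ fails, then the evaluation at time $\tau_{j+d}$ is $j$-high but not $j$-early. Hence $\tau_{j+d}\ge\tau_j+m$.

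Let $q\ge1$ and $J=qd\le N$. By (5) and Markov's inequality, at least half of $E_0,E_d,\dots,E_{J-d}$ occur with probability at most $4\varepsilon$. Therefore
$$P(\tau_J<qm/2)\le4\varepsilon. \tag{6}$$

*Finding time.* Take $q=\lfloor N/d\rfloor$. Extend an algorithm of budget $T$ by evaluating its output $m$ times, and apply (6) to the extended algorithm. Success implies $\tau_J\le T+m$. Since $1-\delta>4\varepsilon$, we obtain $T+m\ge qm/2$.

*Hitting time.* Take $q=\lfloor(1-\alpha)N/(2d)\rfloor$. Since $m\le2^{\alpha N}$, (5) gives $P(H_J)\le2\varepsilon$ for large $N$. If $z$ is evaluated within the budget $T$ and $H_J$ fails, then $\tau_J\le T$. So if $T<qm/2$, the success probability is at most $6\varepsilon<1-\delta$. ∎

By Markov's inequality, the case $\delta=1/2$ also bounds the expected hitting time from below. Thus Theorem 3.1 is tight for $\sigma^2\le2^{\alpha N}$. Some restriction on $\sigma$ is needed here, because exhaustive search hits the optimum in $2^N$ evaluations.

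### 4.2 Tightness for identification

The next proof embeds $\lfloor N/2\rfloor$ bits in the permutation so that each evaluation sees at most one of them. The logarithm then appears for the same reason as in noisy decision trees [9].

**Theorem 4.3.** *Both bounds of Theorem 3.2 are tight up to constant factors, for every $\sigma>0$.*

*Proof.* Consider i.i.d. noise whose law has divergence at most $K$ from each of its translates by $\pm1$. Put $n=\lfloor N/2\rfloor$ and $z=1^N$. For $w\in\{0,1\}^n$, let $\pi_w$ exchange $2i-1$ and $2i$ when $w_i=1$, and fix all other positions. Write $w^i$ for $w$ with bit $i$ flipped.

Say that $x$ has *type* $i$ if $\{2i-1,2i\}$ is the first pair on which $x$ has a zero. The type does not depend on $w$. Replacing $w$ by $w^i$ changes $f(x)$ only if $x$ has type $i$, and then by at most one.

Take an identification algorithm of budget $T$. Let $P_w$ be its law on instance $w$, and let $T_i$ count its evaluations of type $i$. Put $p_{w,i}=P_{w^i}(\text{the output is }(z,\pi_w))$. The chain rule and the data processing inequality give
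$$K\,E_wT_i\ \ge\ \mathrm{KL}(P_w\|P_{w^i})\ \ge\ (1-\delta)\ln(1/p_{w,i})-\ln2. \tag{7}$$
On any instance $v$, the outputs $\pi_{v^1},\dots,\pi_{v^n}$ are mutually exclusive. So the average of $p_{w,i}$ over all $(w,i)$ is at most $1/n$. Averaging (7) and applying Jensen's inequality,
$$KT/n\ge(1-\delta)\ln n-\ln2.$$
Hence $T=\Omega(N\ln N/K)$.

For Gaussian noise, $K=1/(2\sigma^2)$. For the heavy tail case, take the noise $\sigma Y$, where $Y$ has density proportional to $(1+y^2)^{-2}$. This Student law is symmetric and has variance 1. For $\Delta=\pm1/\sigma$, the divergence from a translate is
$$2E\ln\frac{1+(Y-\Delta)^2}{1+Y^2}\ \le\ 2\ln\Big(1+E\frac{\Delta^2-2\Delta Y}{1+Y^2}\Big)\ \le\ 2\ln(1+\sigma^{-2}),$$
by Jensen's inequality and symmetry. Together with Lemma 4.1, these two values of $K$ give the two bounds. ∎

### 4.3 Consequences

**Table 1.** Optimal runtimes of unrestricted algorithms on LeadingOnes, up to constant factors, for fixed $\delta$ and $\sigma>0$.

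| Criterion | Gaussian noise | Heavy tail noise |
|---|---|---|
| Hitting, if $\sigma^2\le2^{\alpha N}$ with $\alpha<1$ fixed | $N\ln\ln N+\sigma^2N$ | $N\ln\ln N+\sigma^2N$ |
| Finding | $N\ln\ln N+\sigma^2N$ | $N\ln\ln N+\sigma^2N$ |
| Identification | $N\ln\ln N+\sigma^2N\ln N$ | $N\ln\ln N+N\ln N/\ln(1+\sigma^{-2})$ |

**Noise can be free.** The finding time keeps its noise-free order exactly when $\sigma^2=O(\ln\ln N)$. For constant $\sigma$, the LeadingOnes bounds $O(N^2\ln N)$ and $O(N^4)$ of [2] can both be lowered to $O(N\ln\ln N)$ by a different algorithm, and no further.

**Resampling an optimal algorithm is not optimal.** For $\sigma\ge1$, the rules of [2] applied to the algorithm of [1] prescribe $\Omega(\sigma^2N\ln N\ln\ln N)$ evaluations. Once $\sigma^2\ge\ln\ln N$, this exceeds the finding time by a factor $\Omega(\ln N\ln\ln N)$. For $\sigma\to\infty$, even an overhead of order $\sigma^2$ with no logarithm would be too large.

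**The criterion matters.** Without noise, the three criteria have the same order of complexity. At $\sigma=1$, finding costs $\Theta(N\ln\ln N)$ while identification costs $\Theta(N\ln N)$.

**Heavy tails can be harder.** They never change the order of the finding time. At $\sigma^2=1/\ln N$, however, identification costs $\Theta(N\ln\ln N)$ in the Gaussian case and $\Theta(N\ln N/\ln\ln N)$ in the heavy tail case.

## 5 Conclusion

Finding the optimum of LeadingOnes under additive noise takes $\Theta(N\ln\ln N+\sigma^2N)$ evaluations, both for Gaussian noise and for worst-case noise of variance at most $\sigma^2$. The two costs add because exact fitness values are needed mainly at the smallest scales, while coarse values suffice to locate large blocks of positions. Recovering the bit order requires exact information on all $N$ positions, and the logarithmic factor of resampling then returns.

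**Further work.** We have not optimized the constants, and they are large. It remains open whether the ratio of noisy to noise-free complexity tends to 1 when $\sigma^2=o(\ln\ln N)$. We have also not determined the hitting time for $\sigma^2=2^{N-o(N)}$, where exhaustive search becomes competitive.
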